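\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\Large A rigidity theorem for finite volume element discretizations that are stable on all simplicial meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite volume element schemes with Lagrange trial functions of any degree on simplicial meshes in $\R^d$, $d\ge2$, whose control volumes come from one permutation invariant partition of the reference simplex. Such a scheme is shown to be $H^1$ stable for the Poisson problem, uniformly over all meshes of all polyhedral domains, if and only if a local change of the test basis turns its matrix into the Galerkin stiffness matrix. Under a rank condition on the reference element, unique solvability on all meshes, cracked domains included, already forces this identity. It follows that all members but one of the classical quadratic family on triangles can be singular. Uniform stability is impossible for quadratic schemes on tetrahedra whose cells have connected interiors and contain their nodes, and for schemes of large degree whose cells are local and of bounded complexity.
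\end{abstract}

\section{Introduction}\label{sec:intro}

A finite volume element (FVE) scheme looks for a finite element function whose flux is in balance on every control volume of a dual mesh. Once the trial space is fixed, designing the scheme amounts to choosing the dual mesh. The resulting system is in general nonsymmetric, and it does not inherit its stability from the differential problem.

Marcinkowski, Rahman, Loneland and Valdman \cite{MRLV} developed an additive Schwarz theory for general FVE discretizations. Its hypothesis on the discretization is that the FVE form is an $O(h)$ perturbation of the Galerkin form. For linear elements with the barycentric dual mesh this holds because the two forms agree for piecewise constant coefficients, cf.\ \cite{BR,Hack,XZ}. It is remarked in \cite{MRLV} that the agreement may be lost with another dual mesh. In this paper we ask whether a scheme can lose it and still be reliable on every mesh.

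For higher order schemes on simplices, stability has usually been proved by showing that each element matrix is positive, and this requires restrictions on the shape of the elements. We refer to \cite{Liebau,XZ,ZW,WZ} for quadratic schemes on triangles, to \cite{CWX,CXZ} for general constructions, and to \cite{YWL} for quadratic schemes on tetrahedra. Zou \cite{Zou} found one quadratic scheme on triangles which needs no angle condition. The restrictions in the other works are sufficient conditions. An indefinite element matrix need not harm the assembled system, and its indefiniteness depends on how trial functions are mapped to test functions; better maps have indeed given weaker restrictions, cf.\ \cite{ZW}. To our knowledge it has not been decided for which schemes the restrictions can be removed altogether.

We decide this for every degree and every dimension $d\ge2$, within the class of Lagrange schemes generated by a permutation invariant partition of the reference simplex. A scheme is uniformly stable for the Poisson problem on all meshes of all polyhedral domains if and only if it satisfies finitely many moment conditions, and these make its matrix the Galerkin matrix in another test basis. No map from trial to test functions is assumed; the proof constructs one. If a rank condition holds, a scheme which violates the moment conditions is exactly singular on some mesh, possibly of a domain with a crack. The moment conditions turn out to be severe. They single out Zou's scheme in the classical quadratic family, and they cannot be met by quadratic schemes on tetrahedra, or by schemes of large degree, under natural assumptions on the cells. Hybrid and two-layer schemes, cf.\ \cite{Chen,HWZ}, are outside the class considered here.

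The proof uses stacks of nearly flat simplices. That such simplices lock the trial functions is familiar from the example of Babu\v{s}ka and Aziz \cite{BA}. They lock the test functions as well. We show that the determinant of the system changes sign as the mesh is deformed, unless the two spaces lock in the same way.

Sections~\ref{sec:diff} and~\ref{sec:disc} introduce the differential and the discrete problem, and Section~\ref{sec:main} states the results. The analysis consists of an abstract framework, given in Section~\ref{sec:abs}, and of the tools needed to apply it, given in Section~\ref{sec:tools}. Quadratic schemes are worked out in Section~\ref{sec:quad}.

We write $\PP_j$ for the polynomials of degree at most $j$, with $\PP_{-1}=\{0\}$. A facet is a face of dimension $d-1$. For the degree $k$ of the scheme we put
\[
 n=\dim\PP_k(\R^{d-1}),\qquad m=\dim\PP_{k-1}(\R^d),\qquad\text{so that}\quad n+m=\dim\PP_k(\R^d).
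\]

\section{The differential problem}\label{sec:diff}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded polyhedral domain and let $f\in L^2(\Omega)$. We consider
\[
 -\nabla\cdot(A\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $A$ is symmetric, uniformly positive definite, and Lipschitz on each element of the mesh. The associated form and norm are
\[
 a(u,v)=\int_\Omega A\nabla u\cdot\nabla v,\qquad \|u\|_a=a(u,u)^{1/2}.
\]
The domain may have cavities and need not be Lipschitz. For most of the paper $A=I$.

\section{The discrete problem}\label{sec:disc}

A \emph{mesh} $T_h$ is a finite conforming set of nondegenerate simplices, and $\Omega$ is the interior of their union. No shape regularity is assumed. In a \emph{cracked mesh} the domain is in addition cut along one $(d-1)$-simplex, whose two sides are triangulated independently and both belong to the boundary. Cracked meshes are admitted only where we say so.

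Let $K$ be a reference simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$, and let $k\ge1$. The nodes of $K$ are the points $\gamma$ whose barycentric coordinates are multiples of $1/k$.

\begin{definition}\label{def:scheme}
A \emph{scheme} of degree $k$ is a partition of $K$ into nonoverlapping cells $\omega_\gamma$, one for each node, each a nonempty finite union of closed $d$-simplices, such that
\begin{itemize}
\item[(D1)] every permutation of the barycentric coordinates permutes the cells as it permutes the nodes;
\item[(D2)] $\omega_\gamma$ meets a facet $F$ in a set of positive $(d-1)$-measure only if $\gamma\in F$.
\end{itemize}
\end{definition}

The partition is carried to every simplex $\tau$ by an affine map. Let $W(\tau)$ be the span of the indicator functions $\psi_\gamma$ of its cells. For $w=\sum w_\gamma\psi_\gamma$ and a facet $F$, let $w_F\in\R^n$ be the vector of coefficients at the nodes of $F$. By (D2) it determines the trace of $w$ on $F$, and by (D1) it does so in the same way from both sides of $F$.

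The control volume of a node of the mesh is the union of its cells. Let $V_h^*$ be spanned by the indicator functions of the control volumes of the interior nodes. Let $V_h$ be the space of continuous piecewise $\PP_k$ functions which vanish on $\partial\Omega$. The discrete problem is to find $u_h\in V_h$ with
\begin{equation}\label{eq:fve}
 a_{FV}(u_h,w)=\int_\Omega fw\qquad\forall w\in V_h^*,
\end{equation}
where $a_{FV}(u,w)$ is the sum of the outflows of $-A\nabla u$ from the control volumes, weighted by the coefficients of $w$. The divergence theorem on each cell gives
\begin{equation}\label{eq:green}
 a_{FV}(u,w)=\sum_{\tau\in T_h}\Big(\int_{\partial\tau}w\,A\nabla u\cdot\mathbf n-\int_\tau w\,\nabla\cdot(A\nabla u)\Big).
\end{equation}
The \emph{FVE matrix} is the square matrix of this form in the Lagrange basis and the indicator basis.

\begin{definition}
A \emph{transfer operator} is a linear bijection $\Pi:\PP_k(K)\to W(K)$ which commutes with the permutations of the barycentric coordinates, satisfies $\Pi1=1$, and is local: the coefficient of $\Pi v$ at a node depends only on the restriction of $v$ to the smallest face containing that node. A scheme is of \emph{Galerkin type} if it has a transfer operator such that, for all $v\in\PP_k(K)$ and all facets $F$,
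\begin{equation}\label{eq:mom}
 \int_F(\Pi v-v)\,q=0\quad\forall q\in\PP_{k-1}(F),\qquad
 \int_K(\Pi v-v)\,p=0\quad\forall p\in\PP_{k-2}(K).
\end{equation}
\end{definition}

Applied element by element, a transfer operator gives a bijection $\Pi:V_h\to V_h^*$ on every mesh, cracked or not. An affine change of variables shows that $\|\Pi v\|_{L^2(\Omega)}\le C\|v\|_{L^2(\Omega)}$ with $C$ independent of the mesh.

\section{The stable schemes}\label{sec:main}

\subsection{Stability}

We call a scheme \emph{unconditionally stable} if there is a constant $C$ such that, for $A=I$, on every mesh and for every $f\in L^2(\Omega)$, every solution of (\ref{eq:fve}) satisfies
\begin{equation}\label{eq:stab}
 |u_h|_{H^1(\Omega)}\le C\diam(\Omega)\,\|f\|_{L^2(\Omega)}.
\end{equation}
Taking $f=0$ shows that the FVE matrix is then nonsingular. The Galerkin method satisfies (\ref{eq:stab}) on every mesh.

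\begin{theorem}\label{thm:stab}
For any scheme in the sense of Definition~\ref{def:scheme}, with $d\ge2$ and $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] The scheme is of Galerkin type.
\item[(ii)] There is a transfer operator such that $a_{FV}(u,\Pi v)=a(u,v)$ for all $u,v\in V_h$, on every mesh and for every piecewise constant $A$.
\item[(iii)] The scheme is unconditionally stable.
\end{itemize}
\end{theorem}

Two implications are immediate. If (\ref{eq:mom}) holds and $A$ is piecewise constant, we may replace $w=\Pi v$ by $v$ in (\ref{eq:green}). This gives (ii), on cracked meshes too. If (ii) holds, then $|u_h|_{H^1}^2=\int f\,\Pi u_h\le C\|f\|_{L^2}\|u_h\|_{L^2}$, and Friedrichs' inequality gives (iii). The implication (iii)$\Rightarrow$(i) is the main result. It follows from Theorem~\ref{thm:abs} and Proposition~\ref{prop:stab}.

\subsection{Unique solvability}

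For $\xi\in\R^d$ and $w\in W(\tau)$, define a linear functional $D_\xi w$ on $\PP_{k-1}(\tau)$ by
\begin{equation}\label{eq:D}
 \langle D_\xi w,p\rangle=\int_{\partial\tau}w\,p\;\xi\cdot\mathbf n-\int_\tau w\,\partial_\xi p .
\end{equation}
The equation $D_\xi w=0$ is invariant under affine maps, and $w=1$ satisfies it. We call $\xi$ \emph{admissible} if, for every facet $F$ and every $c\in\R^n$, the problem
\begin{equation}\label{eq:ext}
 D_\xi w=0,\qquad w_F=c
\end{equation}
has a unique solution. This is a system of $m$ equations in $m$ unknowns, and its determinant is a homogeneous polynomial in $\xi$. If this polynomial is nonzero for one facet, then by (D1) it is nonzero for all, and the admissible directions form an open dense set.

A scheme is \emph{regular} if, for every $c\ne0$, there is an admissible $\xi$ such that the solution of (\ref{eq:ext}) has a nonzero coefficient at the vertex opposite to $F$. This is a rank condition on the reference element.

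\begin{theorem}\label{thm:solv}
For a regular scheme the following are equivalent.
\begin{itemize}
\item[(i)] The scheme is of Galerkin type.
\item[(ii)] For $A=I$, the FVE matrix is nonsingular on every mesh and every cracked mesh.
\item[(iii)] The FVE matrix is nonsingular on every mesh for every positive, scalar, piecewise constant $A$.
\end{itemize}
\end{theorem}

That (i) implies (ii) and (iii) is clear from $a_{FV}(u,\Pi u)=a(u,u)$. The converses follow from Theorem~\ref{thm:abs} and Proposition~\ref{prop:solv}.

\subsection{Consequences}

The classical quadratic schemes on triangles have two parameters, $0<\alpha<1/2$ and $0<\beta<2/3$, cf.\ \cite{XZ,ZW}. The cell of a vertex is the quadrilateral formed by that vertex, the points at the fraction $\alpha$ of the two edges leaving it, and the point at the fraction $\beta$ of the median leaving it. The medians divide the rest of the triangle into the three cells of the edge midpoints.

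\begin{theorem}\label{thm:quad}
\begin{itemize}
\item[(a)] A scheme of this family is unconditionally stable if and only if $\alpha=\beta=(3-\sqrt3)/6$. For every other pair $(\alpha,\beta)$, the FVE matrix is singular for $A=I$ on some mesh or cracked mesh, and it is singular on some mesh for some positive, scalar, piecewise constant $A$.
\item[(b)] Let $d=3$ and $k=2$. If every cell $\omega_\gamma\subset K$ has a connected interior and contains its node, then the scheme is not unconditionally stable.
\end{itemize}
\end{theorem}

The stability of the exceptional scheme in (a) is due to Zou \cite{Zou}. Theorem~\ref{thm:quad} is proved in Section~\ref{sec:quad}, and the next theorem in Section~\ref{sec:high}.

\begin{theorem}\label{thm:high}
For every $d\ge2$ and $L\ge1$ there is a $k_0$ with the following property. If $k\ge k_0$, and every cell $\omega_\gamma\subset K$ is a union of at most $L$ nonoverlapping simplices and lies within distance $L/k$ of $\gamma$, then the scheme is not unconditionally stable.
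\end{theorem}

Finally, Theorem~\ref{thm:stab} identifies the schemes which satisfy the hypothesis of the Schwarz theory in \cite[Section~5]{MRLV}.

\begin{corollary}
A scheme is unconditionally stable if and only if it has a transfer operator such that, on every mesh and for every $A\ge I$ as in Section~\ref{sec:diff},
\begin{equation}\label{eq:pert}
 |a_{FV}(u,\Pi v)-a(u,v)|\le C_E\,h\,\|u\|_a\|v\|_a\qquad\forall u,v\in V_h .
\end{equation}
Here $h=\max_\tau\diam\tau$, and $C_E$ depends only on the scheme, the shape regularity constant and $\max_\tau|A|_{W^{1,\infty}(\tau)}$.
\end{corollary}

\begin{proof}
Let the scheme be stable, and let $\Pi$ satisfy (\ref{eq:mom}). The difference in (\ref{eq:pert}) is the right hand side of (\ref{eq:green}) with $\Pi v-v$ in place of $w$. By (\ref{eq:mom}) we may subtract from $A$ its mean on each element. Since $\Pi1=1$, we have $|\Pi v-v|\le C\diam(\tau)\|\nabla v\|_{L^\infty(\tau)}$ on $\tau$. Inverse inequalities then bound the term of $\tau$ by $Ch|A|_{W^{1,\infty}(\tau)}|u|_{H^1(\tau)}|v|_{H^1(\tau)}$, and (\ref{eq:pert}) follows by summation.

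Conversely, take $A=I$ and shrink a given mesh by a dilation. Both forms are multiplied by the same factor, $C_E$ is unchanged, and $h\to0$. Hence $a_{FV}(u,\Pi v)=a(u,v)$ on every mesh, which implies (\ref{eq:stab}) as before.
\end{proof}

\begin{remark}
The domain is part of our counterexamples, and their meshes contain nearly flat simplices. We make no claim about the Poisson problem on meshes which satisfy a maximum angle condition. We also do not know whether regularity can be dropped from Theorem~\ref{thm:solv}. It is not needed in Theorem~\ref{thm:stab}.
\end{remark}

\section{The abstract framework}\label{sec:abs}

In this section the moment conditions are derived from three algebraic assumptions. We write points of $\R^d$ as $(x,y)$ with $x\in\R^{d-1}$, call the $y$ direction vertical, and write $D$ for (\ref{eq:D}) with $\xi$ the vertical unit vector.

\subsection{Stacks}

Fix a $(d-1)$-simplex $\Sigma$ in the hyperplane $y=0$. We start with an upper and a lower surface, each consisting of the single facet $\Sigma$. In one step we choose a facet $F$ of the upper surface and a point $P$ strictly above a relative interior point of $F$. We attach the simplex $\conv(F,P)$, called a \emph{tent} with base $F$ and \emph{apex} $P$, and replace $F$ in the upper surface by the other $d$ facets of the tent. Steps below the lower surface are defined likewise. A \emph{stack} $T$ is the result of one or more steps, and an \emph{upper stack} uses upper steps only. Each step adds $m$ nodes, so a stack of $t$ tents has $n+tm$ nodes. The $x$ coordinate of an apex $P$ is denoted by $x_P$.

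A tent is admissible if the vertical direction is admissible for it, and a stack is admissible if all its tents are. Let the base of a tent project onto $\sigma\subset\R^{d-1}$. By affine invariance, admissibility and the solutions of $Dw=0$ depend only on the barycentric coordinates of $x_P$ in $\sigma$. If an admissible direction exists, then the tent is admissible for all $x_P$ outside the zero set of a nonzero polynomial.

A test function $w$ on $T$ has one coefficient for each node of $T$. Let
\[
 \cW(T)=\{w:\ Dw=0\text{ on every tent of }T\}.
\]
If $T$ is admissible, then $w\mapsto w_F$ is an isomorphism of $\cW(T)$ onto $\R^n$ for every facet $F$ of every tent. This follows by attaching the tents one at a time.

Let $S$ be a set of $n$ apexes. Consider the continuous piecewise $\PP_k$ functions $u$ on $T$ which vanish at $S$, and the test functions $w$ whose coefficients vanish at $S$. Both spaces have dimension $tm$. Let $M_{T,S}$ be the matrix of the form $\sum_{\tau\in T}\langle Dw,\partial_yu\rangle$ on these spaces. Using a fixed basis of $\PP_{k-1}(K)$ and its dual basis on each tent, we have
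\begin{equation}\label{eq:fact}
 M_{T,S}=G_*^{\mathsf T}G,
\end{equation}
where $G$ and $G_*$ are the square matrices of $u\mapsto(\partial_yu|_\tau)_\tau$ and $w\mapsto(Dw|_\tau)_\tau$.

We make the following assumptions.
\begin{itemize}
\item[(A1)] There is an admissible direction.
\item[(A2)] For every nonzero $c\in\R^n$ there is an admissible upper stack $T$ such that the function $w\in\cW(T)$ with $w_\Sigma=c$ has a nonzero coefficient at some apex.
\item[(A3)] For every stack $T$ and every set $S$ of $n$ apexes, $\det M_{T,S}$ does not take both signs as the apexes vary in a sufficiently small neighborhood of their positions.
\end{itemize}

\begin{theorem}\label{thm:abs}
A scheme which satisfies (A1)--(A3) is of Galerkin type.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:abs}}

We need three lemmas, in which (A1)--(A3) are assumed. A trial function with $\partial_yu=0$ on $T$ is a single polynomial in $x$, so it has equal values at points on the same vertical line. The first lemma shows that test functions behave in the same way at the apexes.

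\begin{lemma}\label{lem:key}
Let $P$ and $Q$ be two apexes of an admissible stack $T$ with $x_P=x_Q$. Then $w_P=w_Q$ for all $w\in\cW(T)$.
\end{lemma}

\begin{proof}
For an apex $R$ let $\phi_R(w)=w_R$. When admissible tents are attached, the functions in $\cW(T)$ extend uniquely, so we are free to enlarge $T$. We first do so in such a way that there are new apexes $R_1,\dots,R_{n-1}$ for which
\begin{equation}\label{eq:basis}
 \phi_P,\ \phi_{R_1},\dots,\phi_{R_{n-1}}\quad\text{is a basis of the dual of }\cW(T).
\end{equation}
We have $\phi_P\neq0$, since $\phi_P(1)=1$. As long as fewer than $n$ independent functionals have been chosen, they annihilate some nonzero $w\in\cW(T)$. Take a facet $F$ of the upper surface. Then $w_F\ne0$, and we attach over $F$ an affine copy of the stack provided by (A2). It has an apex $R$ with $\phi_R(w)\neq0$, which gives one more independent functional.

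Fix $i\in\{1,\dots,n-1\}$ and let $S=\{P,Q\}\cup\{R_j:j\ne i\}$. Move $Q$ horizontally so that $x_Q=x_P+se_1$, with $s$ small. Let $\Delta_i(s)$ be the determinant of the evaluation map $\PP_k(\R^{d-1})\to\R^n$ at the points $x_R$, $R\in S$. Then $\Delta_i(0)=0$, and $\Delta_i'(0)$ is the determinant of the functionals
\[
 r\mapsto r(x_P),\qquad r\mapsto\partial_1r(x_P),\qquad r\mapsto r(x_{R_j})\quad(j\ne i).
\]
The first two are independent, and point evaluations span the dual of $\PP_k$. Hence $\Delta_i'(0)$ is a nonzero polynomial in the $x_{R_j}$. After a small perturbation of the $R_j$, which preserves admissibility and (\ref{eq:basis}), we have $\Delta_i'(0)\ne0$ for all $i$.

On the space of all continuous piecewise $\PP_k$ functions on $T$, consider the maps
\[
 u\mapsto\big((\partial_yu|_\tau)_\tau,\;u|_S\big)\qquad\text{and}\qquad u\mapsto\big((\partial_yu|_\tau)_\tau,\;u|_\Sigma\big).
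\]
The determinant of the first is $\det G$, up to a fixed sign. The second is an isomorphism, as one sees by integrating in $y$ tent by tent, and it depends continuously on $s$. Its inverse sends $(0,r)$ to the function $r(x)$. The first map composed with this inverse is therefore block triangular, with the identity and the evaluation map on the diagonal. Thus $\det G$ is $\Delta_i(s)$ times a continuous nonvanishing factor, and it changes sign at $s=0$.

By (\ref{eq:fact}) and (A3), $\det G_*$ must vanish at $s=0$. So some nonzero $w\in\cW(T)$ vanishes at $S$, that is, the functionals $\phi_R$, $R\in S$, are dependent. Consequently $\phi_{R_i}$ does not occur in the expansion of $\phi_Q$ in the basis (\ref{eq:basis}). As $i$ was arbitrary, $\phi_Q$ is a multiple of $\phi_P$. Evaluation at $w=1$ gives $\phi_Q=\phi_P$.
\end{proof}

Let $\sigma\subset\R^{d-1}$ be a simplex and $c$ a vector of coefficients at its nodes. Take an admissible tent whose base projects onto $\sigma$ and whose apex projects onto $z$, and solve $Dw=0$ with the data $c$ on the base. Denote the coefficient of $w$ at the apex by $r_{\sigma,c}(z)$. By Cramer's rule it is a rational function of $z$. It is linear in $c$, it is the same for upper and lower tents, and its definition commutes with affine bijections of $\R^{d-1}$.

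The other facets of the tent project onto the simplices $\sigma_1,\dots,\sigma_d$, where $\sigma_i$ arises from $\sigma$ on replacing the $i$th vertex by $z$. Let $c_1,\dots,c_d$ be the coefficient vectors of $w$ on these facets.

\begin{lemma}\label{lem:poly}
For every admissible tent,
\begin{equation}\label{eq:same}
 r_{\sigma_i,c_i}=r_{\sigma,c},\qquad i=1,\dots,d .
\end{equation}
Moreover, $c\mapsto r_{\sigma,c}$ is an isomorphism of $\R^n$ onto $\PP_k(\R^{d-1})$.
\end{lemma}

\begin{proof}
We may take $\sigma=\Sigma$ and an upper tent. Attach a second upper tent on the facet over $\sigma_i$ and a lower tent on $\Sigma$, both with apex projecting onto a point $z'\in\sigma_i$. For $z'$ in an open dense subset of $\sigma_i$ this stack is admissible, and Lemma~\ref{lem:key} gives $r_{\sigma_i,c_i}(z')=r_{\Sigma,c}(z')$. This proves (\ref{eq:same}) as an identity of rational functions.

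If $r_{\Sigma,c}=0$, repeated use of (\ref{eq:same}) shows that the extension of $c$ to any admissible stack vanishes at all apexes. Then $c=0$ by (A2). Hence $\cF=\{r_{\Sigma,c}:c\in\R^n\}$ has dimension $n$.

Since $\cF$ is finite dimensional, the affine bijections $\Phi$ with $\cF\circ\Phi\subset\cF$ form a group. Let $\Phi_{i,z}$ move the $i$th vertex of $\Sigma$ to $z$ and fix the other vertices. By (\ref{eq:same}),
\[
 r_{\Sigma,c}\circ\Phi_{i,z}=r_{\sigma_i,c_i}\circ\Phi_{i,z}\in\cF ,
\]
so the group contains $\Phi_{i,z}$ for all $z$ in a nonempty open set. Forming $\Phi_{i,z_0}^{-1}\Phi_{i,z}$, we see that it contains every map near the identity which moves only the $i$th vertex. By the inverse function theorem, the products of such maps over $i=1,\dots,d$ cover a neighborhood of the identity in the affine group. Thus $\cF$ is invariant under all affine maps with positive determinant.

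Let $q_0$ be the least common denominator of $\cF$. Every translate of $q_0$ is a constant multiple of $q_0$, and the leading terms show that the constant is $1$. So $q_0$ is constant and $\cF$ consists of polynomials. Differentiating the group action, we find that $\cF$ is invariant under the operators $\partial_j$ and $x_l\partial_j$. The operators $x_j\partial_j$ separate the monomials, so $\cF$ is spanned by monomials. The remaining operators carry a monomial to every monomial of the same or lower degree. Hence $\cF=\PP_j(\R^{d-1})$ for some $j$, and $\dim\cF=n$ gives $j=k$.
\end{proof}

Let $\Pi_\sigma:\PP_k(\sigma)\to\R^n$ be the inverse of $c\mapsto r_{\sigma,c}$. It commutes with affine bijections, so it is defined for every $(d-1)$-simplex, in particular for the facets of $K$. Also $\Pi_\sigma1=1$. We identify $\Pi_\sigma r$ with the step function on $\sigma$ that has these coefficients.

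\begin{lemma}\label{lem:facet}
For all $r\in\PP_k(\R^{d-1})$ and $q\in\PP_{k-1}(\R^{d-1})$,
\[
 \delta(\sigma):=\int_\sigma(\Pi_\sigma r-r)\,q\,dx=0 .
\]
\end{lemma}

\begin{proof}
On an admissible tent over $\sigma$, let $Dw=0$ with the data $\Pi_\sigma r$ on the base. By (\ref{eq:same}), $w$ equals $\Pi_{\sigma_i}r$ on the other facets. Take $p=q(x)$ in (\ref{eq:D}). Then $\partial_yp=0$, and $\mathbf n_y\,ds=\pm dx$, with one sign on the base and the opposite sign on the other facets. Subtracting the identity $\int_\sigma rq=\sum_i\int_{\sigma_i}rq$, we get
\begin{equation}\label{eq:add}
 \delta(\sigma)=\delta(\sigma_1)+\dots+\delta(\sigma_d).
\end{equation}
Now $\delta(\sigma)$ is $|\sigma|$ times a polynomial in the vertices of $\sigma$. By continuity (\ref{eq:add}) holds for every $z$ in the closed simplex $\sigma$, degenerate pieces contributing zero. The barycentric subdivision is obtained by a succession of such splittings. Hence $\delta(\sigma)$ is the sum of $\delta(\sigma')$ over the pieces $\sigma'$ of any iterated barycentric subdivision of $\sigma$.

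Since $\Pi_{\sigma'}$ reproduces constants and commutes with affine maps, we have $|\delta(\sigma')|\le C|\sigma'|\diam\sigma'$, with $C$ independent of $\sigma'\subset\sigma$. The diameters of the pieces tend to zero, so $\delta(\sigma)=0$.
\end{proof}

We can now prove Theorem~\ref{thm:abs}. We claim that for every $v\in\PP_k(K)$ there is a $w\in W(K)$ with
\begin{equation}\label{eq:claim}
 w_F=\Pi_F(v|_F)\ \text{ for all facets }F,\qquad \int_K(w-v)\,p=0\quad\forall p\in\PP_{k-2}(K).
\end{equation}
Suppose first that $\partial_\xi v=0$, where $\xi$ is admissible and parallel to a line joining a vertex to a relative interior point of the opposite facet. Map $K$ onto a tent $\tau$ so that $\xi$ becomes vertical. Then $v$ becomes a polynomial $r(x)$, and the function $w$ from the proof of Lemma~\ref{lem:facet} has the first property in (\ref{eq:claim}). For $p\in\PP_{k-1}(\tau)$, Lemma~\ref{lem:facet} on each facet gives
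\[
 0=\langle Dw,p\rangle=\int_{\partial\tau}v\,p\,\mathbf n_y-\int_\tau w\,\partial_yp=\int_\tau(v-w)\,\partial_yp .
\]
As $\partial_y\PP_{k-1}=\PP_{k-2}$, the second property holds too. The vectors $\xi$ in question form a nonempty open set. So there is a nonempty open set of linear forms $\ell$ each of which vanishes on one of them, and (\ref{eq:claim}) can be solved for $v=\ell^j$, $0\le j\le k$. These powers span $\PP_k(K)$, and the claim follows by linearity.

The solution of (\ref{eq:claim}) is unique. Indeed, for $v=0$ we get $w_F=0$ and $D_\xi w=0$ for every $\xi$, so $w=0$ by (A1). Hence $\Pi v:=w$ is linear, commutes with the permutations, and satisfies $\Pi1=1$. By Lemma~\ref{lem:facet} and (\ref{eq:claim}) it satisfies (\ref{eq:mom}).

If $\Pi v=0$, then $v$ vanishes on $\partial K$ and is orthogonal to $\Delta v\in\PP_{k-2}$, so $v=0$. Thus $\Pi$ is bijective. Finally, by (\ref{eq:claim}) the coefficient of $\Pi v$ at a node $\gamma$ vanishes for $v\in\lambda_i\PP_{k-1}$ whenever $\lambda_i(\gamma)=0$. The sum of these subspaces consists of all $v$ which vanish on the smallest face containing $\gamma$. So $\Pi$ is local, and the proof is complete. \qed

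\section{Technical tools}\label{sec:tools}

We first verify (A1)--(A3), in two propositions which complete the proofs of Theorems~\ref{thm:stab} and~\ref{thm:solv}. We then give two lemmas which lead to Theorem~\ref{thm:high}.

\subsection{Flat stacks inside a mesh}

Let $T_\eps$ be the image of a stack $T$ under $(x,y)\mapsto(x,\eps y)$.

\begin{lemma}\label{lem:embed}
Let $S$ be a set of apexes of $T$. There are an $\eps_0>0$, a ball $U$ of apex positions around the given ones, and meshes $T_h(\eps)$, $0<\eps\le\eps_0$, of one combinatorial type and of bounded diameter, with the following properties. The mesh $T_h(\eps)$ consists of $T_\eps$ and of further simplices, called outer. The nodes of $T_\eps$ on the boundary of the domain are exactly the apexes in $S$. The outer simplices are nondegenerate and depend continuously on the parameters in $U\times[0,\eps_0]$. By themselves they form a mesh for $\eps>0$ and a cracked mesh for $\eps=0$.
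\end{lemma}

\begin{proof}
Let the centroid of $\Sigma$ be the origin, and let $O_\pm=(0,\pm1)$. Join the facets of the upper surface of $T_\eps$ to $O_+$ and those of the lower surface to $O_-$. The surfaces are graphs over $\Sigma$ with slopes $O(\eps)$, so for small $\eps$ we obtain a triangulation of $B=\conv(\Sigma,O_+,O_-)$. The facets of $B$ are not subdivided. We add the standard triangulation, without new vertices, of the prisms between $\partial B$ and $\partial(2B)$. Now $T_\eps$ lies in the interior of the domain.

Treat the apexes $P\in S$ one after another. Choose an outer simplex containing $P$ and split it at its centroid. Pass to the piece which omits one of the original vertices other than $P$, and split it in the same way. After $d$ splittings we reach a simplex which has $P$ as a vertex and otherwise lies in the interior of the chosen one. Remove it from the mesh. This puts $P$, and no other point of $T_\eps$, on the boundary. All outer simplices remain nondegenerate at $\eps=0$, where the two surfaces become the two sides of the crack $\Sigma$.
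\end{proof}

Let $A=I$ and $|S|=n$. In (\ref{eq:green}), the part of the contribution of a tent which contains $y$ derivatives scales like $\eps^{-1}$, and the remaining part scales like $\eps$. If the interior nodes belonging to $T_\eps$ are numbered first, the FVE matrix of $T_h(\eps)$ is therefore
\begin{equation}\label{eq:block}
 M(\eps)=\begin{pmatrix}\eps^{-1}M_{T,S}+\eps M'&0\\0&0\end{pmatrix}
 +\begin{pmatrix}N_{11}(\eps)&N_{12}(\eps)\\N_{21}(\eps)&N_{22}(\eps)\end{pmatrix}.
\end{equation}
Here $M'$ does not depend on $\eps$. The blocks $N_{ij}$ come from the outer simplices and are continuous on $U\times[0,\eps_0]$. The block $N_{22}(\eps)$ is the FVE matrix of the mesh, or for $\eps=0$ of the cracked mesh, formed by the outer simplices.

\begin{lemma}\label{lem:sign}
Suppose that $N_{22}(0)$ and all $M(\eps)$, $0<\eps\le\eps_0$, are nonsingular throughout $U$. Then $\det M_{T,S}$ does not take both signs on $U$.
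\end{lemma}

\begin{proof}
The sets $U$ and $U\times(0,\eps_0]$ are connected, so $\det N_{22}(0)$ and $\det M(\eps)$ have constant signs. Multiplying the first $tm$ rows of (\ref{eq:block}) by $\eps$, we find
\[
 \lim_{\eps\to0}\eps^{tm}\det M(\eps)=\det M_{T,S}\,\det N_{22}(0),
\]
and the assertion follows.
\end{proof}

\begin{proposition}\label{prop:stab}
An unconditionally stable scheme satisfies (A1)--(A3).
\end{proposition}

\begin{proof}
Any $u\in V_h$ solves (\ref{eq:fve}) for the function $f\in V_h^*$ whose value on a control volume is the outflow of $-\nabla u$ divided by the measure of that volume. We apply (\ref{eq:stab}) to such pairs.

Suppose that $N_{22}(0)$ has a nonzero null vector. Let $u_\eps$ be the function with these nodal values on the mesh of outer simplices. As $\eps\to0$ its outflows tend to zero, while $|u_\eps|_{H^1}$ and the measures of the control volumes have positive limits. This contradicts (\ref{eq:stab}). Since $M(\eps)$ is nonsingular as well, Lemma~\ref{lem:sign} gives (A3).

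Next we show that
\begin{equation}\label{eq:ker}
 \ker M_{T,S}\subset\ker G .
\end{equation}
Let $u$ be a trial function on $T$ in the kernel of $M_{T,S}$. Let $u_\eps\in V_h$ have the same nodal values on $T_\eps$ and vanish at all other nodes of $T_h(\eps)$. We read off its outflows from (\ref{eq:block}). At a node which belongs to tents only, the outflow is $O(\eps)$ and the measure of the control volume is a positive constant times $\eps$. At any other node the outflow is $O(1)$ and the measure is bounded from below. So the right hand sides $f_\eps$ are uniformly bounded. On the other hand,
\[
 |u_\eps|_{H^1}^2\ge\eps^{-1}\|\partial_yu\|_{L^2(T)}^2 .
\]
Thus (\ref{eq:stab}) forces $\partial_yu=0$, which is (\ref{eq:ker}). In particular, by (\ref{eq:fact}), $G_*$ is invertible whenever $G$ is.

The same argument applies to a single upper tent in the mesh of $\conv(\Sigma,O_+)$ obtained by joining its upper facets to $O_+$. There the $n$ nodes of $\Sigma$ take the place of $S$. The map $\partial_y$ is a bijection from the polynomials in $\PP_k$ vanishing on $\Sigma$ onto $\PP_{k-1}$, so $G$ is invertible. Hence so is $G_*$. This says that the determinant of (\ref{eq:ext}) is nonzero for one facet and one direction, and (A1) follows.

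Finally, take an upper stack with $n$ tents and let $S$ consist of all its apexes. After a small perturbation the stack is admissible and the points $x_P$, $P\in S$, are unisolvent for $\PP_k(\R^{d-1})$. A function in $\ker G$ is a single polynomial in $x$ which vanishes at these points. So $G$ is invertible, and then so is $G_*$. Hence no nonzero $w\in\cW(T)$ vanishes at all apexes, which gives (A2).
\end{proof}

\begin{proposition}\label{prop:solv}
A regular scheme with property (ii) or (iii) of Theorem~\ref{thm:solv} satisfies (A1)--(A3).
\end{proposition}

\begin{proof}
Regularity includes (A1). The coefficient in the definition of regularity is a nonzero rational function of $\xi$, so it is nonzero for the vertical direction of some admissible tent. Thus (A2) holds with a single tent. In case (ii), Lemma~\ref{lem:sign} gives (A3).

In case (iii), take $A=I$ on the tents and $A=\kappa I$, $\kappa>0$, on the outer simplices. This multiplies the second matrix in (\ref{eq:block}) by $\kappa$. The determinant of the sum has a constant sign for all $\kappa>0$ and all parameters in $U\times(0,\eps_0]$, and so has $\det N_{22}(\eps)$. Divide the second block row by $\kappa$ and let $\kappa\to0$. It follows that $\det(M_{T,S}+\eps^2M')$ does not take both signs on $U\times(0,\eps_0]$. Letting $\eps\to0$ gives (A3).
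\end{proof}

\subsection{Schemes of large degree}\label{sec:high}

The moment conditions force each interior cell to annihilate certain orthogonal polynomials. On the scale of a cell, these polynomials look like plane waves. We obtain them by averaging spherical harmonics, which is a classical device, cf.\ \cite{DX}. In this subsection points of $K$ are identified with their barycentric coordinates, and
\[
 b=\lambda_0\lambda_1\cdots\lambda_d,\qquad H=\Big\{\eta\in\R^{d+1}:\sum\eta_i=0\Big\}.
\]

\begin{lemma}\label{lem:wave}
Let $\mu^{(\nu)}\in K$ converge to an interior point $\mu$ as $\nu\to\infty$. Let $\theta\in\R^{d+1}$ have at least three distinct entries and satisfy
\begin{equation}\label{eq:ell}
 \sum\mu_i\theta_i=0,\qquad\sum\mu_i\theta_i^2=1 .
\end{equation}
Then there are complex polynomials $p_\nu\in\PP_\nu(K)$ such that $\int_Kb\,p_\nu\,q=0$ for all $q\in\PP_{\nu-1}(K)$, and $p_\nu(\mu^{(\nu)}+\eta/\nu)\to e^{\ii\theta\cdot\eta}$ uniformly on bounded subsets of $H$.
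\end{lemma}

\begin{proof}
Choose $\theta^{(\nu)}\to\theta$ satisfying (\ref{eq:ell}) for $\mu^{(\nu)}$; we omit the superscripts. Put $z_i=\mu_i(1+\ii\theta_i)$ and $\zeta_i=z_i^2/\mu_i$. Then $\sum z_i=1$ and $\sum\zeta_i=0$. Define
\[
 \tilde p_\nu(\lambda)=\int_{[-1,1]^{d+1}}\Big(\sum_iz_is_i\sqrt{\lambda_i/\mu_i}\Big)^{2\nu}\prod_i\sqrt{1-s_i^2}\;ds .
\]
Odd powers of $s_i$ integrate to zero, and $\int_{-1}^1s^{2j}\sqrt{1-s^2}\,ds=\frac\pi2\frac{(2j)!}{4^jj!(j+1)!}$. Hence $\tilde p_\nu$ is a constant multiple of the polynomial
\[
 \sum_{|j|=\nu}\ \prod_i\frac{(\zeta_i\lambda_i)^{j_i}}{j_i!\,(j_i+1)!}.
\]
The monomials $\lambda^l$ with $|l|=\nu-1$ span $\PP_{\nu-1}(K)$, and $\int_Kb\lambda^{j+l}$ is $\prod_i(j_i+l_i+1)!$ times a factor independent of $j$. So $\int_Kb\,\tilde p_\nu\lambda^l$ is a multiple of
\[
 \sum_{|j|=\nu}\frac{\zeta^j}{j!}\,\chi(j)=\frac1{\nu!}\,\chi(\zeta_0\partial_{\zeta_0},\dots,\zeta_d\partial_{\zeta_d})\Big(\sum_i\zeta_i\Big)^\nu,
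 \qquad \chi(j)=\prod_i\frac{(j_i+l_i+1)!}{(j_i+1)!}.
\]
This vanishes, because $\chi$ is a polynomial of degree $\nu-1$ and $\sum\zeta_i=0$.

To find the limit, consider the corner $s$ of the cube with $s_i=-1$ exactly for $i$ in a nonempty proper subset $J$, and let $\mu_J=\sum_J\mu_i$. By the Cauchy--Schwarz inequality,
\[
 \Big(\sum_J\mu_i\theta_i\Big)^2=\Big(\sum_i\mu_i\theta_i(1_J(i)-\mu_J)\Big)^2<\mu_J(1-\mu_J).
\]
The inequality is strict since $\theta$ has three distinct entries. Thus $|z\cdot s|^2=(1-2\mu_J)^2+4(\sum_J\mu_i\theta_i)^2<1$. By convexity, $|z\cdot s|<1$ on the whole cube except at $\pm\mathbf1=\pm(1,\dots,1)$. Since $\operatorname{Re}z_i>0$, it follows that $|z\cdot s|\le1-c\operatorname{dist}(s,\{\pm\mathbf1\})$, with $c>0$ independent of $\nu$ for large $\nu$.

The integrand is even in $s$. On the half of the cube nearer to $\mathbf1$, substitute $s=\mathbf1-t/\nu$ and $\lambda=\mu+\eta/\nu$. The $2\nu$th power is bounded by $Ce^{-2c|t|}$ and converges to $e^{\ii\theta\cdot\eta-2z\cdot t}$, uniformly for bounded $\eta\in H$. Dominated convergence gives
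\[
 \nu^{3(d+1)/2}\,\tilde p_\nu(\mu+\eta/\nu)\longrightarrow2e^{\ii\theta\cdot\eta}\prod_i\int_0^\infty\sqrt{2t}\,e^{-2z_it}\,dt .
\]
Each integral is a nonzero multiple of $z_i^{-3/2}$, so a normalization of $\tilde p_\nu$ has the required properties.
\end{proof}

The next lemma is a form of the Pompeiu property of polytopes, cf.\ \cite{BST}. We include a proof along the lines of \cite{MR}.

\begin{lemma}\label{lem:pomp}
Let $g\ne0$ be a finite sum of indicator functions of $d$-simplices in $\R^d$, $d\ge2$. Then $\hat g(\theta)=\int g(\eta)e^{\ii\theta\cdot\eta}d\eta$ does not vanish identically on any ellipsoid centered at the origin.
\end{lemma}

\begin{proof}
For a simplex $\tau$ with vertices $v_j$ the transform is $d!\,|\tau|\sum_je^{\ii\theta\cdot v_j}\prod_{l\ne j}(\ii\theta\cdot(v_j-v_l))^{-1}$. Hence $\hat g(\theta)=\sum_vR_v(\theta)e^{\ii\theta\cdot v}$, a nonempty finite sum over distinct points $v$ with nonzero homogeneous rational functions $R_v$. Choose a plane through the origin on which each $R_v$ restricts to a nonzero rational function and the forms $\theta\mapsto\theta\cdot v$ are distinct. It meets the ellipsoid in an ellipse $\theta(t)=\theta_1\cos t+\theta_2\sin t$. By homogeneity, each $R_v(\theta(t))$ is a nonzero rational function of $e^{\ii t}$.

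If $\hat g(\theta(t))$ vanishes for real $t$, it vanishes for all complex $t$. Choose a real $t_0$ for which the numbers $\theta'(t_0)\cdot v$ are distinct, and put $t=t_0-\ii s$ with $s\to\infty$. Then $|e^{\ii\theta(t)\cdot v}|=\exp(\theta'(t_0)\cdot v\,\sinh s)$, while $|R_v(\theta(t))|$ lies between $e^{-Cs}$ and $e^{Cs}$. One term of the sum dominates all others, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Suppose that there are unconditionally stable schemes of the stated kind for a sequence $k\to\infty$. By Theorem~\ref{thm:stab} they are of Galerkin type. By locality and a dimension count, $\Pi$ maps $b\,\PP_{k-d-1}$ onto the span of the $\psi_\gamma$ with $\gamma$ interior to $K$. For such a node, (\ref{eq:mom}) gives a $q\in\PP_{k-d-1}\subset\PP_{k-3}$ with
\begin{equation}\label{eq:int}
 \int_{\omega_\gamma}p=\int_Kb\,q\,p\qquad\forall p\in\PP_{k-2}(K).
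\end{equation}

Fix a closed ball in the interior of $K$. It is covered by $O(k^d)$ cells, so one of the cells $\omega_\gamma$ meeting it has measure at least $ck^{-d}$. Put $\nu=k-2$. Along a subsequence, the nodes $\gamma$ of these cells converge to an interior point $\mu$. The sets $\nu(\omega_\gamma-\gamma)\subset H$ are uniformly bounded, their measures are bounded from below, and each consists of at most $L$ simplices. Along a further subsequence the vertices of these simplices converge. The indicator functions then converge in $L^1(H)$ to a nonzero finite sum $g$ of indicator functions of simplices.

Insert into (\ref{eq:int}) the polynomials of Lemma~\ref{lem:wave} with $\mu^{(\nu)}=\gamma$. The right hand side vanishes, and in the limit $\int_Hg(\eta)e^{\ii\theta\cdot\eta}d\eta=0$. By continuity this holds for all $\theta$ satisfying (\ref{eq:ell}). These $\theta$ form an ellipsoid centered at the origin in the dual space of $H$, which contradicts Lemma~\ref{lem:pomp}.
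\end{proof}

\section{Quadratic schemes}\label{sec:quad}

We conclude with the proof of Theorem~\ref{thm:quad}. For $k=2$, write $\omega_i,\psi_i$ for the cells and indicator functions of the vertices, and $\omega_{ij},\psi_{ij}$ for those of the edge midpoints. Locality, symmetry and $\Pi1=1$ show that the transfer operators are exactly the maps
\begin{equation}\label{eq:Pi2}
 \Pi\lambda_i=\psi_i+\frac12\sum_{j\ne i}\psi_{ij},\qquad\Pi(\lambda_i\lambda_j)=\kappa\,\psi_{ij}\quad(i\ne j),\qquad\kappa\ne0 .
\end{equation}

\subsection{Triangles}

A vertex cell has the relative area $\alpha\beta$, and an edge cell has the relative area $\frac13-\alpha\beta$. Parametrize an edge by $s\in[0,1]$. If $w$ has the coefficients $w'$ and $w''$ at its endpoints $s=0$ and $s=1$, then
\[
 \int_0^1(s-\tfrac12)\,w\,ds=g\,(w''-w'),\qquad g=\tfrac12\alpha(1-\alpha).
\]
For the operator (\ref{eq:Pi2}), the conditions in (\ref{eq:mom}) which do not hold by symmetry are
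\[
 g=\tfrac1{12},\qquad\kappa(1-2\alpha)=\tfrac16,\qquad\kappa(\tfrac13-\alpha\beta)=\tfrac1{12}.
\]
The first gives $\alpha=(3-\sqrt3)/6$. The other two are then solvable exactly when $\alpha\beta=\alpha-\frac16=\alpha^2$. By Theorem~\ref{thm:stab} this proves the first assertion of (a).

The second assertion follows from Theorem~\ref{thm:solv} once we show that every scheme of the family is regular. Take the tent with vertices $(0,0)$, $(1,0)$, $(z,1)$, and let $w_1,w_2,w_3$ be the coefficients of $w$ there. Let $m_0,m_1,m_2$ be the means of $w$ over the base, the left edge and the right edge. These six numbers determine $w$, and the mean of $w$ over the triangle is
\[
 \bar w=\vartheta(m_0+m_1+m_2)+(\tfrac13-\vartheta)(w_1+w_2+w_3),\qquad
 \vartheta=\frac{\frac13-\alpha\beta}{1-2\alpha}>\frac13 .
\]
Testing with $p=1$, $x-z$ and $y$, we find that $Dw=0$ is equivalent to
\begin{gather*}
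 zm_1+(1-z)m_2=m_0,\\
 z^2\big[2g(w_3-w_1)-m_1\big]+(1-z)^2\big[2g(w_2-w_3)+m_2\big]=(1-2z)m_0+2g(w_2-w_1),\\
 m_0+2g\big(w_3-zw_1-(1-z)w_2\big)=\bar w .
\end{gather*}
The data are $w_1,w_2,m_0$. At $z=0$ the first two equations give $m_2=m_0$ and $w_3=w_1$, and the third determines $m_1$. So the determinant does not vanish identically, and admissible directions exist. Similarly, $w_3=w_2$ at $z=1$.

Suppose that $w_3$ vanishes identically in $z$. Then $w_1=w_2=0$, and for $0<z<1$ the first two equations give $m_1=m_2=m_0$. The third becomes $m_0=3\vartheta m_0$, so $m_0=0$. Hence the data vanish, and the scheme is regular. \qed

\subsection{Tetrahedra}

Suppose that a scheme as in (b) is unconditionally stable. By Theorem~\ref{thm:stab}, an operator (\ref{eq:Pi2}) satisfies (\ref{eq:mom}).

Let $\lambda_i(\gamma)>\lambda_j(\gamma)$. The exchange of $\lambda_i$ and $\lambda_j$ maps $\omega_\gamma$ onto a different cell, so the interior of $\omega_\gamma$ does not meet the plane $\lambda_i=\lambda_j$. Since this interior is connected and $\gamma\in\omega_\gamma$, we have $\lambda_i\ge\lambda_j$ on $\omega_\gamma$.

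We work on the facet $F=\{\lambda_0=0\}$, with its area normalized to $1$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and the largest of $\lambda_1,\lambda_2,\lambda_3$. By the preceding paragraph, $\lambda_{\max}=\lambda_1$ on $\omega_1\cap F$ and $\lambda_{\min}=\lambda_3$ on $\omega_{12}\cap F$, and likewise for the other cells. Let $E$ be the part of $F$ covered by the three edge cells, and let $\rho$ be its area.

Condition (\ref{eq:mom}) for $v=\lambda_1\lambda_2$, with $q=1$ and $q=\lambda_3$, gives $\kappa\,|\omega_{12}\cap F|=\frac1{12}$ and $\kappa\int_{\omega_{12}\cap F}\lambda_3=\frac1{60}$. Hence
\[
 \rho>0,\qquad\int_E\lambda_{\min}=\frac\rho5 .
\]
Among the sets of area $\rho$, the mean of $\lambda_{\min}$ is largest on the triangle $\{\lambda_{\min}\ge(1-\sqrt\rho)/3\}$, where it equals $\frac13-\frac29\sqrt\rho$. Therefore $\rho\le\frac9{25}$.

The function $\sum_{i=1}^3\lambda_i\,\Pi\lambda_i$ equals $\lambda_{\max}$ on $F\setminus E$ and $\frac12(1-\lambda_{\min})$ on $E$. We use (\ref{eq:mom}) for $v=q=\lambda_i$, together with $\int_F\lambda_{\max}=\frac{11}{18}$ and $\lambda_{\max}\le1-2\lambda_{\min}$, and obtain
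\[
 \frac12=\sum_{i=1}^3\int_F\lambda_i^2
 =\frac{11}{18}-\int_E\Big(\lambda_{\max}-\frac{1-\lambda_{\min}}2\Big)
 \ge\frac{11}{18}-\int_E\frac{1-3\lambda_{\min}}2=\frac{11}{18}-\frac\rho5 .
\]
Thus $\rho\ge\frac59$, which contradicts $\rho\le\frac9{25}$. \qed

\end{document}
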